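\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Lf}{\mathfrak{L}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\emb}{\leq_{\mathrm{Scott}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}

\title{Scott-Continuous Embeddability of Learnable Pairs of Structures Is a Complete $\mathbf{\Sigma}^1_2$ Quasi-Order}
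\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of Scott-continuous embeddability between pairs of structures learnable from text. It is a complete $\mathbf{\Sigma}^1_2$ quasi-order. This holds already for pairs learnable with one mind change, and also for pairs whose members have the same positive existential theory. We also give two computable learnable pairs such that the first embeds into the second, on copies with domains contained in a cardinal $\kappa$, exactly when there is no $\omega$-Erd\H{o}s cardinal $\leq\kappa$.
\end{abstract}

\section{Introduction}

Gold's identification in the limit~\cite{gold} was adapted to isomorphism types of countable structures in~\cite{fks,bfs}. Bazhenov, Fokina, Rossegger, Soskova, and Vatev~\cite{text} developed the version in which the learner receives only positive facts, called $\TxtEx$-learning. They proved that a countable family is $\TxtEx$-learnable exactly when each member is isolated in it by a positive infinitary $\Sigma_2$ sentence, and exactly when it has a Scott-continuous embedding into a certain class of equivalence structures. Thus Scott-continuous embeddability, written $\emb$, orders learnable classes by difficulty, and there is a greatest degree. They also found an infinite learnable class outside that degree.

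We ask how complicated this order is below its top. In particular, is embeddability between learnable classes governed by a syntactic criterion, as learnability is?

The closest earlier work concerns the computable embeddings $\leq_c$ of Calvert, Cummins, Knight, and Miller~\cite{cckm}, restricted to \emph{pairs}, that is, classes with two isomorphism types. Bazhenov, Ganchev, and Vatev~\cite{bgv} studied the pairs equivalent to $\{\omega,\omega^*\}$ under Turing computable embeddings. They found a greatest $\leq_c$-degree among them, and showed that $\{\omega\cdot k,\omega^*\cdot k\}\leq_c\{\omega\cdot t,\omega^*\cdot t\}$ if and only if $k$ divides $t$. Bazhenov and Vatev~\cite{bv} obtained further separations and pointed out that the obstructions are topological. Related degree structures are the intrinsic complexity degrees of language classes~\cite{jkw} and the Wadge order on the Scott domain, which is not a well-quasi-order~\cite{dv}. We know of no earlier determination of the complexity of $\emb$.

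\medskip

Our answer is Theorem~\ref{th:main}. The positive existential theories of the members of a learnable pair are incomparable, strictly nested, or equal. The pairs of the first kind form a single degree. On each of the other two kinds, $\emb$ is a \emph{complete $\mathbf{\Sigma}^1_2$ quasi-order}: it is $\mathbf{\Sigma}^1_2$, and every $\mathbf{\Sigma}^1_2$ quasi-order on $2^\omega$ reduces to it continuously. Consequently no analytic criterion, such as the existence of formulas of a fixed rank with prescribed truth values, can characterize it. The effective version (Corollary~\ref{cor:eff}) realizes every $\Pi^1_1$ preorder on $\omega$, and so every countable partial order, among the pairs where~\cite{bgv} realized divisibility.

The complexity comes from the ability of an embedding to compute with the numbers that name the elements of its input. Theorem~\ref{th:erdos} shows how far this ability extends when the names are ordinals.

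The main step is a construction of pairs between which \emph{every} Scott-continuous embedding induces graph homomorphisms. We combine it with ideas from descriptive set theory. That homomorphisms from the shift graph can express $\mathbf{\Sigma}^1_2$ statements is due to Marcone~\cite{marcone}; see also Pequignot~\cite{peq}. Our use of dominating sequences follows Todor\v{c}evi\'c and Vidny\'anszky~\cite{tv}. Coding a lower cone by finite chains of witnesses is modelled on Louveau and Rosendal~\cite{lr}. The connection between shifts and Erd\H{o}s cardinals comes from Silver~\cite{silver} and Shelah~\cite{shelah}.

\section{The Framework}

Signatures are countable and relational, and contain $=$ and $\neq$. Domains are subsets of $\omega$, and classes are closed under isomorphism. We identify a structure with its positive atomic diagram, whose members we call \emph{facts}. So $\A\subseteq\B$ means that every fact of $\A$ is a fact of $\B$. A class is \emph{$\TxtEx$-learnable} if some function on finite sequences of facts converges, along every enumeration of every member, to a fixed index of that member's isomorphism type.

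A map $\Gamma$ on sets of facts is \emph{Scott-continuous} if there is a set of axioms $(F,\varphi)$, with $F$ finite, such that $\Gamma(S)$ consists of those $\varphi$ having an axiom $(F,\varphi)$ with $F\subseteq S$.

\begin{definition}[\cite{text}]\label{def:emb}
We write $\K\emb\K'$ if some Scott-continuous $\Gamma$ maps $\K$ into $\K'$ and satisfies $\A\cong\B\Leftrightarrow\Gamma(\A)\cong\Gamma(\B)$ for all $\A,\B\in\K$.
\end{definition}

Requiring a c.e.\ set of axioms gives $\leq_{pc}$~\cite{le}. Doing the same with full atomic diagrams gives $\leq_c$.

We code a pair by the diagrams of two representatives, viewed as a point of $2^\omega\times2^\omega$. Let $\PP_\perp$, $\PP_\subset$, and $\PP_=$ consist of the $\TxtEx$-learnable pairs whose members have incomparable, strictly nested, and equal positive existential theories, respectively. A pair with strictly nested theories is learnable with one mind change: guess the member with the smaller theory until a separating sentence is witnessed.

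For a sequence $\xi$, let $\xi^-$ be $\xi$ without its first entry, and let $\xi^{(n)}$ be $\xi$ without its first $n$ entries. Sets $X\in[\omega]^\omega$ are identified with their increasing enumerations. The Galvin--Prikry theorem~\cite{gp} says that for infinite $Y\subseteq\omega$ and Borel $B\subseteq[Y]^\omega$, there is an infinite $Y'\subseteq Y$ such that $[Y']^\omega$ is contained in $B$ or disjoint from $B$. We use two standard consequences.

\begin{lemma}\label{lem:gp}
Let $Y\subseteq\omega$ be infinite.
\begin{enumerate}[(a)]
\item If $B$ is Borel and every $X\in[Y]^\omega$ has some $X^{(n)}\in B$, then $[Y']^\omega\subseteq B$ for some infinite $Y'\subseteq Y$.
\item If $F\colon[Y]^\omega\to2^\omega$ is Borel and $F(X)=F(X^-)$ for all $X$, then $F$ is constant on $[Y']^\omega$ for some infinite $Y'\subseteq Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), no $[Y']^\omega$ is disjoint from $B$. For (b), choose infinite sets $Y\supseteq Y_0\supseteq Y_1\supseteq\cdots$ with the $i$-th bit of $F$ constant on $[Y_i]^\omega$. Take an infinite $Y'\subseteq Y$ almost contained in each $Y_i$.
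\end{proof}

A \emph{labelled digraph} $G$ is a nonempty set $V_G\subseteq\omega$ with a binary relation $\to$, possibly with loops, and a function $\ell\colon V_G\to\omega$. Vertex sets carry the discrete topology. Let $I\subseteq\omega^\omega$ be the space of injective sequences.

\begin{definition}\label{def:local}
An \emph{array} in a digraph $G$ is a continuous map $g\colon[Y]^\omega\to V_G$, with $Y$ infinite, such that $g(X)\to g(X^-)$ for all $X$. A \emph{local map} between labelled digraphs $G$ and $H$ is a continuous $h\colon V_G\times I\to V_H$ such that
\begin{enumerate}[(i)]
\item $\ell(h(u,\xi))=\ell(u)$;
\item $u\to v$ implies $h(u,\xi)\to h(v,\xi^-)$;
\item $h(u,\xi)=h(v,\zeta)$ implies $u=v$.
\end{enumerate}
\end{definition}

\section{Pairs from Labelled Digraphs}

Fix a labelled digraph $G$. We build a structure in which every element generates a copy of the whole, and below every element lies an unrolled version of $G$. Labels are recorded by odd cycles.

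The alphabet $\Sigma_G$ consists of the following letters.
\begin{itemize}
\item Four special letters $s,c,a_0,a_1$.
\item \emph{Vertex letters} $[u,i]$, for $u\in V_G$ and $i$ a residue modulo $2\ell(u)+3$. The letters $[u,0]$ are \emph{main}.
\item \emph{Edge letters} $e=(e_0,e_1,j_e,k)$ with $k\in\{0,1\}$. Here either $j_e=0$ and $(e_0,e_1)=([u,i],[u,i+1])$, or $j_e=1$ and $(e_0,e_1)=([u,0],[v,0])$ with $u\to v$. Two edge letters differing only in $k$ are \emph{twins}.
\end{itemize}
Let $M_G$ be the set of finite words in which no edge letter is immediately followed by $a_0$ or $a_1$. For $w\in M_G$ and $t\in\Sigma_G$, put $w\cdot t=wt$ if $wt\in M_G$. In the remaining cases put
\begin{equation}\label{eq:ends}
(we)\cdot a_0=we_0,\qquad (we)\cdot a_1=ws^{j_e}e_1 .
\end{equation}
For a word $u$, define $w\cdot u$ by applying the letters of $u$ in turn.

Our signature has unary symbols $P_0,P_1$ and a binary symbol $R_t$ for every possible letter $t$. The structure $\M_G$ has domain $M_G$. For $t\in\Sigma_G$, the relation $R_t$ consists of the pairs $(w,w\cdot t)$, called \emph{$t$-arrows}. The other $R_t$, and $P_0,P_1$, are empty. For $\epsilon\in\{0,1\}$, obtain $\A^\epsilon_G$ from $\M_G$ by giving $w$ the \emph{colour} $P_i$, where $i$ is $\epsilon$ plus the number of occurrences of $c$ in $w$, modulo $2$.

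A \emph{piece} of $\M_G$ is a finite structure contained in a copy of $\M_G$. Connectedness refers to arrows, with directions ignored. Let $\B_G$ be the disjoint union of $\omega$ copies of each connected piece and one further point, which satisfies $P_0$. Our two pairs are
\[\K_G=\{\A_G^0,\A_G^1\},\qquad \Lf_G=\{\M_G,\B_G\}.\]

The empty word is the \emph{root}. A word is a \emph{vertex node}, \emph{main node}, or \emph{edge node} if its last letter is of that kind. The \emph{ends} of an edge node $y$ are the vertex nodes $y\cdot a_0$ and $y\cdot a_1$. The \emph{cone} $C(y)$ is the set of words in $M_G$ with prefix $y$. Write $x\leq y$ if $x=y\cdot u$ for some $u$, and let $\dn y=\{x:x\leq y\}$. By~\eqref{eq:ends},
\begin{equation}\label{eq:down}
\dn y=\begin{cases}C(y)\sqcup C(y\cdot a_0)\sqcup C(y\cdot a_1)&\text{if $y$ is an edge node,}\\ C(y)&\text{otherwise.}\end{cases}
\end{equation}

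\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The relation $\leq$ is a partial order without infinite ascending chains. Only the root receives no arrow. A word ends in a vertex or edge letter $t$ if and only if it receives a $t$-arrow.
\item The map $u\mapsto y\cdot u$ is an isomorphism from $\M_G$ onto $\dn y$.
\item Suppose that $x,y$ are incomparable and $z\leq x,y$. Then at least one of $x,y$ is an edge node. If both are, then $z$ lies below a common end of $x$ and $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Give $w$ rank $2|w|-1$ if it is an edge node, and rank $2|w|$ otherwise. Every arrow increases the rank. The rest is immediate.

(b) We have $y\cdot u=yu$, unless $y$ is an edge node and $u=a_iu'$, in which case $y\cdot u=(y\cdot a_i)u'$. So the map is a bijection by~\eqref{eq:down}. It respects the operations because~\eqref{eq:ends} holds for every $w$.

(c) If neither is an edge node, both are prefixes of $z$ and so are comparable. Suppose that both are edge nodes. Choose prefixes $d\in\{x,x\cdot a_0,x\cdot a_1\}$ and $d'\in\{y,y\cdot a_0,y\cdot a_1\}$ of $z$. By symmetry, assume that $d$ is a prefix of $d'$. Write $y=we$, so that $d'$ is $wt$ or $wst$ for a letter $t$. If $d\neq d'$, then $d$ is a prefix of $w$, since it does not end in $s$. This would give $y\leq d\leq x$. Hence $d=d'$, and since $x\neq y$, this node is a common end.
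\end{proof}

Let $U_G$ be the simple graph on the vertex nodes in which the two ends of each edge node are adjacent. For fixed $w$ and $u$, the nodes $w[u,i]$ form a \emph{label cycle} of length $2\ell(u)+3$, whose non-main nodes have degree $2$ in $U_G$. Every other edge joins two main nodes whose lengths differ by one. Hence \emph{the label cycles are the only simple odd cycles of $U_G$}.

The structures $\M_G$ and $\A^\epsilon_G$ are generated by their roots, so they are rigid and our terminology applies to their copies. Let $\C_G$ be either $\K_G$ or the class of copies of $\M_G$. We record two properties.
\begin{itemize}
\item[(S)] The members of $\C_G$ contained in $\St\in\C_G$ are exactly the substructures $\St\dn x$ generated by single elements $x$. A vertex or edge node of $\St\dn x$ has the same last letter in $\St$.
\item[(J)] Finitely many members of $\C_G$ with disjoint domains are contained in a common member, of any prescribed type, whose other elements come from any prescribed infinite set of unused numbers.
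\end{itemize}
Property (S) follows from Lemma~\ref{lem:basic}(a),(b), since the operations are total and single-valued. For (J), place the given structures on cones $C(s^nc)$ or $C(s^ncc)$, according to colour, with distinct $n$. By taking $n$ large, we can also avoid any given finite set of words.

\begin{lemma}\label{lem:learn}
$\K_G\in\PP_=$ and $\Lf_G\in\PP_\subset$.
\end{lemma}
\begin{proof}
The members of $\K_G$ differ in the colour of the root. To learn it, output the colour of the least number that has so far received a colour but no arrow. The theories agree because $\A^\epsilon_G\dn c\cong\A_G^{1-\epsilon}$. Finally, every piece of $\M_G$ occurs in $\B_G$, and only $\B_G$ satisfies $\exists x\,P_0(x)$.
\end{proof}

\section{From Local Maps to Embeddings}

\begin{proposition}\label{prop:lift}
If there is a local map from $G$ to $H$, then $\K_G\emb\K_H$ and $\Lf_G\emb\Lf_H$.
\end{proposition}
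\begin{proof}
Let $h$ be a local map. For $\xi\in I$, let $\theta_\xi\colon\Sigma_G\to\Sigma_H$ fix the special letters and satisfy
\[\theta_\xi[u,i]=[h(u,\xi),i],\qquad \theta_\xi(e_0,e_1,j,k)=(\theta_\xi e_0,\ \theta_{\xi^{(j)}}e_1,\ j,\ k).\]
These are letters of $\Sigma_H$ by (i) and (ii) of Definition~\ref{def:local}. By (iii), for each $t'\in\Sigma_H$ there is at most one $t$ such that $\theta_\xi t=t'$ for some $\xi$. Thus each $\theta_\xi$ is injective, and the conditions ``$\theta_\xi t=t'$'' and ``$t'\notin\ran\theta_\xi$'' are decided by a finite initial segment of $\xi$.

Let $\St$ be a copy of $\M_G$ or $\A_G^\epsilon$. For $x\in\dom\St$, write $\theta_x$ for $\theta_\xi$, where $\xi=(x,\ x\cdot s,\ x\cdot s^2,\dots)\in I$. Define $\Gamma(\St)$, with operations denoted by $*$, as follows.
\begin{enumerate}[(1)]
\item Each $x\in\dom\St$ is an element, and $x*\theta_xt=x\cdot t$ for $t\in\Sigma_G$.
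\item For each nonempty $w\in M_H$ whose first letter is not in $\ran\theta_x$, there is a new element $(x,w)$. For $t\notin\ran\theta_x$, put $x*t=(x,t)$.
\item Put $(x,w)*t=(x,w\cdot t)$, except when $w$ is a single edge letter $e$ and $t\in\{a_0,a_1\}$. In that case put $(x,e)*a_0=x*e_0$ and $(x,e)*a_1=(x\cdot s^{j_e})*e_1$.
\item If $x$ has a colour, it keeps it, and $(x,w)$ gets that colour shifted by the number of occurrences of $c$ in $w$.
\end{enumerate}
These rules do not refer to the root, and each output fact is determined by finitely many input facts. After coding the output elements by numbers, they define a Scott-continuous map.

To identify the output, view the elements of $\St$ as words. Consider the output arrows from $x$ to $xt$, from $x$ to $(x,t)$, and from $(x,w)$ to $(x,wt)$. They form a rooted spanning tree. Each node has exactly one child for each letter of $\Sigma_H$, except that nodes entered by an edge letter have no children for $a_0,a_1$. Reading letters along paths therefore identifies the output domain with $M_H$. The remaining arrows obey~\eqref{eq:ends}. For new edge nodes this is rule (3). For an old edge node $xe$ it holds because $(\theta_xe)_0=\theta_xe_0$ and $(\theta_xe)_1=\theta_{x\cdot s^{j_e}}e_1$. So $\Gamma$ sends copies of $\M_G$ to copies of $\M_H$, and copies of $\A_G^\epsilon$ to copies of $\A_H^\epsilon$. In particular, $\K_G\emb\K_H$.

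For $\Lf_G$ we slow $\Gamma$ down. Call $x$ the \emph{owner} of the output elements $x$ and $(x,w)$. For a fact $\varphi$ of the form $y=y$ or $R_t(y,y')$, give $\Delta$ the axiom $(F,\varphi)$ whenever $F$ is a connected piece of $\M_G$ containing the owners of the elements in $\varphi$, we have $\varphi\in\Gamma(F)$, and the G\"odel number of $\varphi$ is at most $|\dom F|$. On seeing a $P_0$-fact, $\Delta$ also outputs a fixed copy of $\B_H$ on numbers reserved for this purpose. Finally, $\Delta$ outputs the true equalities and inequalities between all elements that it mentions.

On copies of $\M_G$, which are infinite and connected, $\Delta$ agrees with $\Gamma$. In a copy of $\B_G$, each component, with $P_0$ ignored, extends to a copy of $\M_G$ and contributes finitely many facts. Its contribution is therefore empty or a piece of $\M_H$. Different components give disjoint pieces, since their owners differ. Adding these pieces to $\B_H$ does not change its isomorphism type.
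\end{proof}

\section{From Embeddings to Arrays}\label{sect:extract}

\begin{proposition}\label{prop:extract}
Suppose that $\K_G\emb\K_H$ or $\Lf_G\emb\Lf_H$, and let $g\colon[\omega]^\omega\to V_G$ be an array. Then there is a continuous $f\colon[\omega]^\omega\to V_H$ such that, for every $X$,
\[\ell(f(X))=\ell(g(X))\quad\text{and}\quad f(X^{(n)})\to f(X^{(n+1)})\text{ for some }n.\]
\end{proposition}

Fix an embedding $\Gamma$. In the first case, let $\C_G=\K_G$ and $\C_H=\K_H$. In the second, let $\C_G$ and $\C_H$ be the classes of copies of $\M_G$ and $\M_H$. Then $\Gamma$ maps $\C_G$ into $\C_H$ in the second case too. Otherwise some piece of $\M_G$ would produce a $P_0$-fact, and since this piece lies in a copy of $\B_G$, both types would be sent to $\B_H$.

The next two lemmas prevent $\Gamma$ from collapsing different parts of its input.

\begin{lemma}\label{lem:unbounded}
There are no infinite $N\subseteq\omega$ and $\D\in\C_H$ such that $\Gamma(\W)\subseteq\D$ for all $\W\in\C_G$ with $\dom\W\subseteq N$.
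\end{lemma}
\begin{proof}
Suppose that $N$ and $\D$ exist. In the first case, (J) gives a chain $\W_0\subseteq\W_1\subseteq\cdots$ of alternating types with domains in $N$. The roots of the $\Gamma(\W_i)$ then ascend strictly in $\D$, contrary to Lemma~\ref{lem:basic}(a).

In the second case, identify $\D$ with $\M_H$. Choose $\W_i\in\C_G$, for $i\in\omega$, with disjoint domains in $N$, leaving infinitely many numbers of $N$ unused. Choose pairwise distinct words $z_i\in\dom\Gamma(\W_i)$.

After passing to a subsequence, there is an infinite word $\beta$, with all prefixes in $M_H$, that extends the longest common prefix of any two of the $z_i$. To see this, consider the tree of prefixes of the $z_i$. If a node $w$ has infinitely many children, keep one $z_i$ extending each child and let $\beta=wccc\cdots$. Otherwise take a branch $\beta$ by K\"onig's lemma, and keep infinitely many $z_i$ whose longest common prefixes with $\beta$ have distinct lengths.

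By (J), choose $\W'_k\supseteq\W_{4k}\cup\dots\cup\W_{4k+3}$ in $\C_G$ with pairwise disjoint domains in $N$, again leaving infinitely many numbers unused. By (S) and~\eqref{eq:down}, the domain of $\Gamma(\W'_k)$ is a union of at most three cones of $\D$. One of them contains two of the $z_i$, so it contains $C(\beta\res n_k)$ for some $n_k$. We may take $n_0<n_1<\cdots$. Choose a piece $F_k\subseteq\W'_k$ such that $\Gamma(F_k)$ contains the path along $\beta$ from $\beta\res n_k$ to $\beta\res n_{k+1}$. A single copy of $\B_G$ contains all the $F_k$. Its image contains an infinite path, whereas all components of $\B_H$ are finite.
\end{proof}

\begin{lemma}\label{lem:guard}
For every infinite $N\subseteq\omega$ and $\A\in\C_G$ there is $\Z\cong\A$ with $\dom\Z\subseteq N$ and the following property. If $\Y\in\C_G$, $\dom\Y\cap N=\emptyset$, and $N\cup\dom\Y$ is coinfinite, then $\Gamma(\Z)\not\subseteq\Gamma(\Y)$.
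\end{lemma}
\begin{proof}
Consider the Polish space of injections $\nu\colon\dom\A\to N$, and let $\Z_\nu$ be the image of $\A$ under $\nu$. The root of $\Gamma(\Z_\nu)$ is $r$ exactly when $r$ is an element and receives no arrow. This condition on $\nu$ is a difference of open sets, hence $F_\sigma$. There are countably many $r$. By the Baire category theorem, there are $r$ and a finite partial injection $\tau$ such that $\Gamma(\Z_\nu)$ has root $r$ for all $\nu\supseteq\tau$. Let $\Z$ be any one of these $\Z_\nu$.

Suppose that $\Gamma(\Z)\subseteq\Gamma(\Y)$ for some $\Y$ as in the statement, so that $r\in\dom\Gamma(\Y)$. For any $\nu\supseteq\tau$, property (J) gives $\St\in\C_G$ containing $\Z_\nu$ and $\Y$. By (S),
\[\Gamma(\Z_\nu)=\Gamma(\St)\dn r\subseteq\Gamma(\Y).\]
Choose an infinite $N'\subseteq N\setminus\ran\tau$ with $N\setminus N'$ infinite. Every $\W\in\C_G$ with domain in $N'$ is contained in some $\Z_\nu$ with $\nu\supseteq\tau$, as we can place it on a cone missing $\dom\tau$. Hence $\Gamma(\W)\subseteq\Gamma(\Y)$ for all such $\W$, contradicting Lemma~\ref{lem:unbounded}.
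\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
\textbf{Step 1: the inputs.} Let $\A$ be $\A^0_G$ or $\M_G$, according to the case. In this proof $t$ ranges over vertex and edge letters. Choose pairwise disjoint infinite sets $N_k$ and $N_{k,t}$, for $k\in\omega$ and $t\in\Sigma_G$, with coinfinite union. Let $\Z_{k,t}\cong\A\dn(tc)$ be given by Lemma~\ref{lem:guard} for $N_{k,t}$. Let $\nu_k$ be an injection, defined on the words not beginning with $s$, that maps each $C(tc)$ isomorphically onto $\Z_{k,t}$ and all other words into $N_k$.

For $X=\{x_0<x_1<\cdots\}$, put $\nu_X(s^nw)=\nu_{x_n}(w)$, where $w$ does not begin with $s$. Let $\St_X$ be the image of $\A$ under $\nu_X$. Then $\St_{X^-}=\St_X\dn\nu_X(s)$, so $\Gamma(\St_{X^-})\subseteq\Gamma(\St_X)$.

\smallskip\noindent\textbf{Step 2: an order embedding.} Let $Q\subseteq M_G$ be the set of words $s^nt$. For $p\in Q$, let $\gamma_X(p)$ be the root of $\Gamma(\St_X\dn\nu_X(p))$. We claim that for $p,q\in Q$,
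\begin{equation}\label{eq:order}
p\leq q\iff\gamma_X(p)\leq\gamma_X(q)\text{ in }\Gamma(\St_X).
\end{equation}
The forward implication is monotonicity. Suppose that $p=s^nt\not\leq q$. Then $\dn q$ is a union of cones over members of $Q$ other than $p$, so it misses $C(p)$. Hence $\St_X\dn\nu_X(q)$ has no element in $N_{x_n,t}$, while $\St_X\dn\nu_X(p)$ contains $\Z_{x_n,t}$. Lemma~\ref{lem:guard} and (S) give $\gamma_X(p)\not\leq\gamma_X(q)$.

\smallskip\noindent\textbf{Step 3: a graph homomorphism.} Call an edge node $p\in Q$ \emph{good} if $\gamma_X(p)$ is an edge node of $\Gamma(\St_X)$. If $e,e'$ are twins, then $s^ne$ and $s^ne'$ are incomparable and have a common lower bound. By~\eqref{eq:order} and Lemma~\ref{lem:basic}(c), at least one of them is good.

Let $q\in Q$ be a vertex node. It has at least two neighbours, so it is an end of at least two good nodes. For any two such nodes $p,p'$, Lemma~\ref{lem:basic}(c) puts $\gamma_X(q)$ below a common end of $\gamma_X(p)$ and $\gamma_X(p')$. Only one end of $\gamma_X(p)$ lies above $\gamma_X(q)$, since the two ends have disjoint cones. So there is a unique node $\phi_X(q)\geq\gamma_X(q)$ that is an end of $\gamma_X(p)$ for every good $p$ with end $q$.

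The map $\phi_X$ is injective. Indeed, if $q\neq q'$, then $q$ has a neighbour other than $q'$, so some good $p$ satisfies $q\leq p$ and $q'\not\leq p$. An equality $\phi_X(q)=\phi_X(q')$ would give $\gamma_X(q')\leq\gamma_X(p)$, contrary to~\eqref{eq:order}. It follows that adjacent nodes go to the two ends of an edge node. Viewing the elements of $\Gamma(\St_X)$ as words, we see that $\phi_X$ is an injective homomorphism from $U_G\res Q$ to $U_H$.

We have $\gamma_{X^-}(p)=\gamma_X(sp)$ as numbers. By (S), if $p$ is good for $X^-$, then $sp$ is good for $X$. Hence
\begin{equation}\label{eq:shift}
\phi_{X^-}(q)=\phi_X(sq).
\end{equation}

\smallskip\noindent\textbf{Step 4: the map $f$.} The nodes $q_n=s^n[g(X^{(n)}),0]$ form a path in $U_G$, so each has degree at least $3$. The label cycle through $q_n$ is sent by $\phi_X$ to a simple odd cycle of the same length. This is a label cycle of $U_H$, and $\phi_X(q_n)$ must be its main node. Define $f(X)$ by letting $[f(X),0]$ be the last letter of $\phi_X(q_0)$. Then $\ell(f(X))=\ell(g(X))$. By~\eqref{eq:shift} and (S), the last letter of $\phi_X(q_n)$ is $[f(X^{(n)}),0]$.

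The main nodes $\phi_X(q_n)$ and $\phi_X(q_{n+1})$ are adjacent, so their lengths differ by one. The length cannot decrease at every step. At a step where it increases, the two nodes are $w[u,0]$ and $ws[v,0]$ with $u\to v$. Thus $f(X^{(n)})\to f(X^{(n+1)})$.

It remains to check continuity. The number $\gamma_X(s^nt)$ depends only on $x_n$ and $x_{n+1}$, and $q_0$ depends on an initial segment of $X$. We have $f(X)=v$ if and only if there are an edge node $p\in Q$ with end $q_0$ and $i\in\{0,1\}$ such that, in $\Gamma(\St_X)$,
\begin{itemize}
\item $\gamma_X(p)$ receives an $e$-arrow for some edge letter $e$;
\item $\gamma_X(p)\cdot a_i$ lies above $\gamma_X(q_0)$ and receives a $[v,0]$-arrow.
\end{itemize}
This is witnessed by finitely many facts of $\Gamma(\St_X)$, hence by finitely many facts of $\St_X$, and hence by an initial segment of $X$.
\end{proof}

\section{The Complexity of Scott-Continuous Embeddability}

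\begin{theorem}\label{th:main}
\begin{enumerate}[(1)]
\item Every pair in $\PP_\perp$ embeds Scott-continuously into every pair.
\item The relation $\emb$ on pairs is $\mathbf{\Sigma}^1_2$.
\item For every $\mathbf{\Sigma}^1_2$ quasi-order $\preceq$ on $2^\omega$ there are continuous maps $x\mapsto\K_x\in\PP_=$ and $x\mapsto\Lf_x\in\PP_\subset$ such that
\[x\preceq y\iff\K_x\emb\K_y\iff\Lf_x\emb\Lf_y.\]
The structures can be taken to be directed graphs.
\end{enumerate}
\end{theorem}

We prepare for (3). Fix a tree $T$ on $2\times2\times2\times\omega$ such that $x\preceq y$ if and only if the section $T(x,y,w)$ is well-founded for some $w\in2^\omega$. Two strings are \emph{compatible} if one extends the other.

A \emph{link} is a quadruple $(p,q,r,\sigma)$, with $p,q,r\in2^n$ and $\sigma\in\omega^n$ nonempty and injective, such that $n\geq\sigma(0)+2$ and
\[(p,q,r,\tau)\notin T\quad\text{for all }\tau\in\omega^n\text{ with }\tau\leq\sigma\text{ pointwise.}\]
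Put $(p,q,r,\sigma)\to(p',q',r',\sigma')$ if $p,q,r,\sigma^-$ are compatible with $p',q',r',\sigma'$, respectively.

\begin{lemma}\label{lem:links}
\begin{enumerate}[(a)]
\item If $x\preceq y$, there is a continuous map $\Lambda$ from $I$ to the links such that $\Lambda(\xi)\to\Lambda(\xi^-)$, and the first two entries of $\Lambda(\xi)$ are initial segments of $x$ and $y$.
\item Let $X\mapsto(p_X,q_X,r_X,\sigma_X)$ be an array of links on $[Y]^\omega$. Then there are $x\preceq y$ and an infinite $Y'\subseteq Y$ such that $p_X\subset x$, $q_X\subset y$, and $\lim_n|p_{X^{(n)}}|=\infty$ for all $X\in[Y']^\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $w$ with $T(x,y,w)$ well-founded. By K\"onig's lemma, only finitely many of its nodes are pointwise bounded by $\xi$. So $(x\res n,y\res n,w\res n,\xi\res n)$ is a link for large $n$. Let $\Lambda(\xi)$ be the shortest such link.

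(b) We have $\sigma_{X^-}(0)=\sigma_X(1)\neq\sigma_X(0)$. Since $\omega$ has no infinite descending sequence, two applications of Lemma~\ref{lem:gp}(a) shrink $Y$ so that always
\[|\sigma_X|\leq|\sigma_{X^-}|\quad\text{and}\quad\sigma_X(0)<\sigma_{X^-}(0).\]
Then the lengths tend to infinity along $X,X^{(1)},X^{(2)},\dots$. Moreover, $p_X,q_X,r_X,\sigma_X^-$ are initial segments of $p_{X^-},q_{X^-},r_{X^-},\sigma_{X^-}$. In particular, $\sigma_X(n)=\sigma_{X^{(n)}}(0)$ for $n<|\sigma_X|$. The reals $\bigcup_np_{X^{(n)}}$, $\bigcup_nq_{X^{(n)}}$, and $\bigcup_nr_{X^{(n)}}$ are shift-invariant Borel functions of $X$. By Lemma~\ref{lem:gp}(b), they take constant values $x,y,w$ on some $[Y']^\omega$.

Suppose that $T(x,y,w)$ has a branch $b$. Choose $0=m_0<m_1<\cdots$ with $m_{n+1}\geq b(n)$, and define $k(X)$ by $m_{k(X)}\leq\sigma_X(0)<m_{k(X)+1}$. Since $k(X^{(n)})\to\infty$, Lemma~\ref{lem:gp}(a) gives $X\in[Y']^\omega$ with $k(X)<k(X^{(1)})<k(X^{(2)})<\cdots$. For every $n<|\sigma_{X^-}|$ we then have
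\[\sigma_{X^-}(n)=\sigma_{X^{(n+1)}}(0)\geq m_{n+1}\geq b(n).\]
This contradicts the definition of a link. So $T(x,y,w)$ is well-founded, and $x\preceq y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{(1)} Each member of the source satisfies a positive existential sentence that is false in the other. On seeing a witness for one of these two sentences, output a fixed copy of the corresponding member of the target.

\smallskip\noindent\textbf{(2)} We use Scott's analysis~\cite{scott}. For countable $\B$ and all sufficiently large countable $\alpha$, the back-and-forth relations $\equiv_\alpha$ and $\equiv_{\alpha+1}$ agree on the tuples of $\B$. Whenever they agree, a countable $\St$ is isomorphic to $\B$ if and only if $\St\equiv_{\alpha+\omega}\B$.

Hence $\{\A_0,\A_1\}\emb\{\B_0,\B_1\}$ if and only if there are a set of axioms $\Gamma$, a permutation $\pi$ of $\{0,1\}$, and a well-order of $\omega$, of type $\alpha$, with two properties. First, $\equiv_\alpha$ and $\equiv_{\alpha+1}$ agree on each $\B_i$. Second, for all $i$ and all $\St\cong\A_i$, the set $\Gamma(\St)$ is a structure with $\Gamma(\St)\equiv_{\alpha+\omega}\B_{\pi(i)}$. The back-and-forth relations are uniformly $\Delta^1_1$ in the structures and the well-order. So the condition on these witnesses is $\mathbf{\Pi}^1_1$.

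\smallskip\noindent\textbf{(3)} For $y\in2^\omega$ we define a labelled digraph $G_y$. Its vertices are the (codes of) tuples $(q_0,\lambda_1,\dots,\lambda_k)$, with $k\geq0$, $q_0\in2^{<\omega}$, and links $\lambda_i=(p_i,q_i,r_i,\sigma_i)$, such that
\[q_{i-1}\text{ is compatible with }p_i\text{ for }1\leq i\leq k,\qquad\text{and}\qquad q_k\subset y.\]
The label of this vertex is the code of $q_0$. It has an arc to the vertex $(q'_0,\lambda'_1,\dots,\lambda'_{k'})$ if $k=k'$ and $\lambda_i\to\lambda_i'$ for $1\leq i\leq k$.

Put $\K_y=\K_{G_y}$ and $\Lf_y=\Lf_{G_y}$. These lie in $\PP_=$ and $\PP_\subset$ by Lemma~\ref{lem:learn}. Present $\B_{G_y}$ on its marked point and the triples $(F,n,w)$, where $F\subseteq\M_{G_y}$ is a connected piece, $n\in\omega$, and $w\in\dom F$. Then each fact of each structure is decided by finitely many bits of $y$, so both maps are continuous.

Suppose that $x\preceq y$, and take $\Lambda$ from Lemma~\ref{lem:links}(a). Appending $\Lambda(\xi)$ to a vertex is a local map from $G_x$ to $G_y$. Proposition~\ref{prop:lift} gives both embeddings.

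Conversely, suppose that either embedding exists. The map sending $X$ to the one-entry tuple $(x\res\min X)$ is an array in $G_x$. By Proposition~\ref{prop:extract} and Lemma~\ref{lem:gp}(a), there is an array $f$ in $G_y$ such that $f(X)$ has first entry $x\res\min X$. The number $k$ of links in $f(X)$ is shift-invariant, so by Lemma~\ref{lem:gp}(b) we may assume that it is constant. If $k=0$, then $x=y$. Otherwise, apply Lemma~\ref{lem:links}(b) to the $k$ coordinates in turn, obtaining $x_i\preceq y_i$ for $1\leq i\leq k$. The strings in $f(X^{(n)})$ become arbitrarily long, so the conditions on vertices give $x=x_1$, $y_i=x_{i+1}$ for $i<k$, and $y_k=y$. By transitivity, $x\preceq y$.

Finally, we pass to directed graphs by a standard coding. Treat $P_0,P_1$ as subsets of the diagonal, and list all symbols other than $=,\neq$ as $R_0,R_1,\dots$. Put a loop on each element. Replace each fact $R_i(a,b)$ by new vertices and arcs
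\[a\leftarrow z_0\to z_1\to\dots\to z_{i+1}\to b.\]
The original elements are the vertices with loops. For such $a,b$, the fact $R_i(a,b)$ holds exactly when this configuration occurs with the $z_j$ distinct from each other and from $a,b$. So coding and decoding are both given by positive existential conditions. They preserve learnability, inclusions between positive existential theories, and the $\emb$-degree.
\end{proof}

\section{Applications}

Write $\equiv_{tc}$ for equivalence under Turing computable embeddings. By~\cite[Theorem 3.1]{bgv}, a pair of infinite computable structures is $\equiv_{tc}\{\omega,\omega^*\}$ if its members satisfy the same existential sentences and each satisfies a computable infinitary $\Sigma_2$ sentence false in the other. This applies to $\K_G$ for computable $G$: each member is isomorphic to an induced substructure of the other, and the colour of the root is expressed by such a sentence.

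\begin{corollary}\label{cor:eff}
For every $\Sigma^1_2$ preorder $\preceq$ on $\omega$ there are uniformly computable $\TxtEx$-learnable pairs $\K_n\equiv_{tc}\{\omega,\omega^*\}$ with $m\preceq n\Leftrightarrow\K_m\emb\K_n$. If $\preceq$ is $\Pi^1_1$, they can be chosen so that also
\[m\preceq n\iff\K_m\leq_{pc}\K_n\iff\K_m\leq_c\K_n.\]
In particular, every countable partial order embeds into the $\leq_c$-degrees of pairs $\equiv_{tc}\{\omega,\omega^*\}$.
\end{corollary}
\begin{proof}
Identify $n$ with $0^n1^\omega$, and extend $\preceq$ to $2^\omega$ by equality. Take $T$ computable, and use the uniformly computable pairs $\K_{G_n}$.

If $\preceq$ is $\Pi^1_1$, take $T$ independent of its third coordinate. Then $\Lambda$ can be taken computable. In Proposition~\ref{prop:lift}, the only possible preimage of a letter is found by deleting last links, so the axioms of $\Gamma$ are c.e. Moreover, one enumeration operator recovers the full atomic diagram of any member of $\K_{G_n}$ from its positive diagram, because each $R_t$ with $t\in\Sigma_{G_n}$ is a total function and $P_0,P_1$ partition the domain. Hence $\leq_{pc}$ and $\leq_c$ agree on these pairs. For the last claim, use a computable copy of the countable universal partial order.
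\end{proof}

Our second application concerns the convention that domains are subsets of $\omega$. For an infinite cardinal $\kappa$, define $\emb^\kappa$ as in Definition~\ref{def:emb}, but for countable structures with domains contained in $\kappa$. Axioms still have finite premises.

The relation $\kappa\to(\omega)^{<\omega}_{\omega}$ means that for every $F\colon[\kappa]^{<\omega}\to\omega$ there is an infinite $X\subseteq\kappa$ with $F$ constant on $[X]^n$ for each $n$. The least such $\kappa$, if one exists, is the first $\omega$-Erd\H{o}s cardinal. By a theorem of Silver~\cite{silver} (see also~\cite{shelah}), this relation is equivalent to the following: for every $F\colon[\kappa]^{<\omega}\to\omega$ there is an increasing $\xi\in\kappa^\omega$ with $F(\xi\res n)=F(\xi^-\res n)$ for all $n$.

\begin{theorem}\label{th:erdos}
There are $\TxtEx$-learnable pairs $\K,\K'$ of computable structures such that, for every infinite cardinal $\kappa$,
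\[\K\emb^\kappa\K'\iff\kappa\not\to(\omega)^{<\omega}_\omega.\]
\end{theorem}
\begin{proof}
Let $G$ be a single vertex with a loop and let $H=(\omega,\neq)$, with all labels $0$. Put $\K=\K_G$ and $\K'=\K_H$. Here a function of a sequence of ordinals is continuous if each value is determined by a finite initial segment.

Suppose that $\kappa\not\to(\omega)^{<\omega}_\omega$, and let $F$ witness the failure of Silver's condition. For a finite injective sequence $\sigma$ from $\kappa$, let $F^*(\sigma)$ consist of $F(\ran\sigma)$ and the order pattern of $\sigma$. Every injective $\xi\in\kappa^\omega$ has some $n$ with $F^*(\xi\res n)\neq F^*(\xi^-\res n)$. Otherwise $\xi$ would be monotone, hence increasing, contrary to the choice of $F$. Let $h(\xi)\in\omega$ code $(n,F^*(\xi\res n))$ for the least such $n$. Then $h$ is continuous and $h(\xi)\neq h(\xi^-)$, so $h$ is a local map from $G$ to $H$ for sequences from $\kappa$. Rules (1)--(4) in the proof of Proposition~\ref{prop:lift}, with output elements coded in $\kappa$, give $\K\emb^\kappa\K'$.

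Now suppose that $\Gamma$ witnesses $\K\emb^\kappa\K'$. The first case of Lemmas~\ref{lem:unbounded} and~\ref{lem:guard} holds, with the same proofs, for countably infinite $N\subseteq\kappa$. The only point to check is that there are countably many possible roots in Lemma~\ref{lem:guard}. This is so because the $\Z_\nu$ together have countably many finite subsets, each with a countable image under $\Gamma$.

Carry out Steps 1--4 with $g$ constant and with countable sets $N_k,N_{k,t}$ for all $k<\kappa$. We obtain a continuous $\omega$-valued function $f$ on the subsets of $\kappa$ of order type $\omega$ such that every $X$ has some $n$ with $f(X^{(n)})\neq f(X^{(n+1)})$. For finite $E\subseteq\kappa$, put $F(E)=v+1$ if $f(X)=v$ for all $X$ with initial segment $E$, and put $F(E)=0$ if there is no such $v$. If $X$ of order type $\omega$ were homogeneous for $F$, then $F$ would have the value $f(X)+1$ on $[X]^m$ for some $m$. All the $f(X^{(n)})$ would then be equal. Hence $\kappa\not\to(\omega)^{<\omega}_\omega$.
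\end{proof}

\section{Further Discussion}

The proof of Proposition~\ref{prop:extract} uses structures that contain many independent copies of themselves, but no infinite ascending chain of such copies. It does not apply to linear orders, where the study of pairs began~\cite{bgv,bv}.

\begin{question}
Is $\emb$ analytic on the $\TxtEx$-learnable pairs of linear orders?
\end{question}

\end{document}
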